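# On the Acceleration of Bundle Methods by the Choice of Interpolant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle method of Fersztand and Sun models a smooth convex function $f$ by the least smooth convex interpolant of the oracle answers, and owes its accelerated rate to momentum on the proximal centers. We ask whether another interpolant can supply the acceleration by itself, and show that it can. We give a rule that turns the oracle answers into an interpolant $f_k$, with the same smoothness constant as $f$, such that the plain iteration $y_{k+1}\in\arg\min(f_k+\psi)$ converges at the optimal rate $\mathcal O(1/k^2)$ for every closed convex $\psi$. The rule is never told $\psi$, and no stabilizing term is added. For the null steps of the proximal bundle method, we exhibit one interpolant with the best possible one-step contraction and another with the optimal leading constant in its linear rate. In contrast, no rule whose model gradients stay in the convex hull of the observed gradients has a dimension-free rate for every $\psi$.

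## 1 Introduction

### 1.1 Problem setup

We study the problem
$$\min_{y\in\mathbb R^n}F(y):=f(y)+\psi(y),\tag{1}$$
where $f$ is convex with an $L$-Lipschitz gradient ($L$-smooth) and $\psi$ is closed, proper and convex. We assume that (1) has a solution $x^*$, and write $F^*=F(x^*)$ and $R=\|y_0-x^*\|$ for a starting point $y_0$.

After oracle calls at $y_0,\dots,y_k$, the *bundle* is the list of triples $(y_i,f(y_i),g_i)$, where $g_i=\nabla f(y_i)$. An *interpolant* is an $L$-smooth convex function on $\mathbb R^n$ that has all these values and gradients. Our subject is the iteration
$$\text{choose an interpolant }f_k,\qquad\text{take any }y_{k+1}\in\arg\min\,(f_k+\psi).\tag{2}$$
If $\psi$ is an indicator function, this is Kelley's scheme [2] with a smooth model. If $\psi=\frac\rho2\|\cdot-x\|^2$, it is a sequence of *null steps* of a proximal bundle method with center $x$.

### 1.2 Motivation

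Fersztand and Sun [1] show that there is a least interpolant, that its gradients lie in $\operatorname{conv}\{g_i\}$, and that the resulting subproblem is tractable. They use it for null steps and accelerate by extrapolating the centers. Their bound on the length of a null step sequence grows like $(L/\rho)^3\log(1/\epsilon)$.

Their null step test, however, is valid for every interpolant. This suggests a question: *which interpolant should be minimized, and can this choice alone make (2) an optimal method?*

There are two obstacles. First, every query in (2) must solve some problem compatible with all the data. The extrapolated points of accelerated methods need not do so, and may even lie outside $\operatorname{dom}\psi$. Second, a model of $f$ should be built from the bundle alone, as the least interpolant is. A rule that does not know $\psi$ cannot predict where the next query will fall.

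### 1.3 Contribution

1. We construct a rule that uses only $L$ and the ordered bundle, and for which (2) satisfies $F(y_k)-F^*\le 67LR^2/k^2$ for every $\psi$ and every $k\ge1$ (Theorem 5). This order is optimal even for $\psi=0$ [6]. A restarted version has an accelerated linear rate under quadratic growth, without knowing the growth constant (Theorem 6).
2. We show that such a rule must give up the property $\operatorname{range}(\nabla f_k)\subseteq\operatorname{conv}\{g_i\}$ (Theorem 7).
3. For null steps, let $q=\rho/(L+\rho)$. A proximal average of the least and greatest interpolants contracts the certified gap by $1-\sqrt{q(2-q)}$ at every step, and no choice of query guarantees more (Theorem 10).
4. Another interpolant gives null steps the linear rate $(1-\sqrt q)^2+q$ (Theorem 12). No deterministic first-order method has a dimension-free rate below $(1-\sqrt q)^2$ [7].

### 1.4 Related work

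**Smooth interpolants.** The interpolation conditions are due to Taylor, Hendrickx and Glineur [3]. The greatest interpolant appears in [5], and the least one was found independently of [1] by Florea and Nesterov [4]. In [4], substituting it into a gradient method with memory does not improve the worst-case rate, and acceleration comes from estimate functions.

**Bundle methods.** For smooth $f$, the cutting-plane model needs $\mathcal O((1+L/\rho)\log(1/\epsilon))$ null steps [11]. See [12] for Hölder smooth objectives. Accelerated bundle methods are given in [10, 13, 14, 15], and history-dependent optimal methods in [9, 16, 17]. These results concern other iterations, with moving centers, level constraints or auxiliary subproblems. We know of no earlier accelerated rate for (2) with a model chosen independently of $\psi$.

**Techniques.** The first two terms of our potential are those of Nesterov's method and FISTA [18, 19]. Damping some steps while adjusting a parameter up or down is reminiscent of [20]. The averaging of quadratic minorants in Section 3 follows [18, 21, 22]. The methods of [21, 22] use line searches and contract by $1-\sqrt q$. A factor $\sqrt2$ was gained for momentum methods in [23], and the potential in Theorem 12 is modeled on that of the triple momentum method [24].

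**Paper overview.** Section 2 treats an arbitrary $\psi$, and Section 3 treats null steps. Three proofs are deferred to the appendix.

### 1.5 Definitions and notations

The norm is Euclidean, and $B(p,\delta)$ is a closed ball. For a closed proper convex $h$ and $t>0$, the Moreau envelope is
$$M_th(y)=\min_z\Big\{h(z)+\frac t2\|y-z\|^2\Big\}.$$
We use the following standard facts [26].

- The minimizer $z$ is characterized by $t(y-z)\in\partial h(z)$, and this vector equals $\nabla M_th(y)$.
- The map $y\mapsto z$ is firmly nonexpansive: $\|z-z'\|^2+\|(y-z)-(y'-z')\|^2\le\|y-y'\|^2$.
- $M_th$ is convex and $t$-smooth, it determines $h$, and $M_tM_{t'}=M_{tt'/(t+t')}$.

Dividing $f$ and $\psi$ by $L$ changes none of the iterates below, so **all proofs take $L=1$**.

## 2 An accelerated rule for an arbitrary convex term

### 2.1 Algorithm description

To the bundle we attach
$$z_i=y_i-\frac{g_i}L,\qquad \phi_i=f(y_i)-\frac{\|g_i\|^2}{2L},\qquad \ell_k(z)=\max_{i\le k}\{\phi_i+\langle g_i,z-z_i\rangle\}.$$
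Let $Z_k=\{z_0,\dots,z_k\}$. For a compact set $S\supseteq Z_k$, define
$$\chi_S(z)=\min\Big\{\sum_j\lambda_j\ell_k(\xi_j):\ \xi_j\in S,\ \lambda_j>0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_j\xi_j=z\Big\},\qquad f_S=M_L\chi_S,\tag{3}$$
with $\chi_S=+\infty$ outside $\operatorname{conv}S$. The graph of $\ell_k$ over $S$ has a compact convex hull, so the minimum is attained and $\chi_S$ is closed and convex. We also write
$$\bar\phi_k=\chi_{Z_k},\qquad \bar f_k=M_L\bar\phi_k,\qquad \underline f_k=M_L\ell_k.$$

> **Algorithm 1.** *Input:* $L$ and $y_0$.
>
> *Opening step.* Use the model $f_0=\bar f_0$ in (2) to get $y_1$, and call the oracle. Set $A_1=0$, $v_1=z_1$ and $r_1=\|g_1-\nabla f_0(y_1)\|/(\sqrt2L)$.
>
> For $k=1,2,\dots$:
>
> 1. Let $a_k>0$ solve $3a_k^2=A_k+a_k$, and set
> $$p_k=\frac{A_kz_k+a_kv_k}{A_k+a_k},\qquad\delta_k=\frac{a_kr_k}{A_k+a_k}.$$
> 2. Use the model $f_k=f_S$ with $S=Z_k\cup B(p_k,\delta_k)$ in (2) to get $y_{k+1}$. Call the oracle and set $u=\nabla f_k(y_{k+1})$.
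> 3. If $f(y_{k+1})>f_k(y_{k+1})$, set $s=g_{k+1}-u$. Otherwise let $\hat\xi$ minimize $\ell_k-\langle u,\cdot\rangle$ over $B(p_k,\delta_k)$, and choose $s\in\partial\ell_k(\hat\xi)-u$ with $\langle s,p_k-\hat\xi\rangle=\delta_k\|s\|$.
> 4. If $f(y_{k+1})\le f_k(y_{k+1})$ and $a_k\|s\|>Lr_k$, set $b=Lr_k/\|s\|$ and $r_{k+1}=\sqrt2\,r_k$ (*short step*). Otherwise set $b=a_k$ and $r_{k+1}=r_k/\sqrt2$ (*full step*).
> 5. Set $A_{k+1}=A_k+b$ and $v_{k+1}=v_k-bs/L$.

The vector $s$ in line 3 exists by the optimality condition for $\hat\xi$. The function $\psi$ enters only through the minimization in (2). Once a selection is fixed in line 3, $f_k$ is therefore a function of $L$ and the ordered bundle.

### 2.2 Main ideas

**Optimism on a small set.** Enlarging $S$ lowers $f_S$ from the greatest interpolant toward the least. Algorithm 1 is pessimistic except near the point $p_k$ that an accelerated method would like to examine.

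**Two useful outcomes.** The minimization in (2) may ignore the ball around $p_k$. If the model underestimates $f$ at the new point, the new cut is nevertheless high somewhere on the ball. If it does not, the objective has not increased, and the old cuts are high on the whole ball.

**The radius as a budget.** The first outcome costs a multiple of $r_k^2$ in the potential. In the second, the old cuts may be too steep for a full step, but then the potential gains a multiple of $r_k^2$. Paying and saving through $r_k$ keeps short steps from greatly outnumbering full ones.

### 2.3 Building the models

For $y\in\mathbb R^n$, define $z_y$ and $\phi_y$ as in Section 2.1, and let $\ell_y=\phi_y+\langle\nabla f(y),\cdot-z_y\rangle$. The classical inequality [18, Theorem 2.1.5]
$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac1{2L}\|\nabla f(y')-\nabla f(y)\|^2$$
says exactly that $\phi_{y'}\ge\ell_y(z_{y'})$. Hence $\phi:=\sup_y\ell_y$ is closed and convex, with $\phi(z_y)=\phi_y$ and $\nabla f(y)\in\partial\phi(z_y)$. It follows that $f=M_L\phi$, with minimizer $z_y$ at $y$. Moreover $\ell_k\le\phi\le\bar\phi_k$, with equality on $Z_k$.

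The next lemma restates known facts [3, 4, 5] in these coordinates.

**Lemma 1.** *The interpolants are exactly the functions $M_L\chi$ with $\chi$ closed and convex and $\ell_k\le\chi\le\bar\phi_k$. In particular, $\underline f_k$ is the least interpolant, $\bar f_k$ is the greatest, and every $f_S$ is an interpolant.*

*Proof.* Such a $\chi$ has $\chi(z_i)=\phi_i$ and $y_i-z_i=g_i\in\partial\chi(z_i)$. Thus $M_1\chi$ has value $\phi_i+\frac12\|g_i\|^2=f(y_i)$ and gradient $g_i$ at $y_i$. For the converse, apply the construction of $\phi$ to the given interpolant. Finally, $\chi_S\ge\ell_k$ by convexity of $\ell_k$, and $\chi_S\le\bar\phi_k$ because $S\supseteq Z_k$. ∎

**Remark 2.** Since $S$ is compact, $f_S$ grows quadratically, so $f_S+\psi$ has a minimizer. For $S=Z_k\cup B(p,\delta)$, it is found from a convex program with one second-order cone constraint:
$$\begin{aligned}\min_{y,\xi,t,\ \lambda\ge0,\ \theta\ge0}\quad&\psi(y)+t+\sum_i\lambda_i\phi_i+\frac L2\Big\|y-\xi-\sum_i\lambda_iz_i\Big\|^2\\ \text{s.t.}\quad&\theta+\sum_i\lambda_i=1,\qquad\|\xi-\theta p\|\le\theta\delta,\qquad t\ge\theta\phi_i+\langle g_i,\xi-\theta z_i\rangle\quad(i\le k).\end{aligned}$$

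### 2.4 What one step reveals

Put $\Psi=M_L\psi$ and $\Phi=\phi+\Psi$. Since $\Psi(z_y)\le\psi(y)+\frac L2\|y-z_y\|^2$, we have
$$\Phi(z_y)\le F(y)\quad\text{for all }y.\tag{4}$$

**Lemma 3.** *Let $y$ minimize $f_S+\psi$, and put $u=\nabla f_S(y)$ and $G=\nabla f(y)-u$. Then $G\in\partial F(y)$, and the following hold.*

*(a) If $S=Z_k$, then $F(y)+\frac1{2L}\|G\|^2\le\min_{i\le k}F(y_i)$.*

*(b) If $S=Z_k\cup B(p,\delta)$ and $f(y)>f_S(y)$, then $\Phi$ has an affine minorant $h$ of slope $G$ with*
$$h(p)\ge F(y)+\tfrac1{2L}\|G\|^2-\delta\|G\|.$$

*(c) If $S=Z_k\cup B(p,\delta)$ and $f(y)\le f_S(y)$, then $F(y)\le\min_{i\le k}F(y_i)$. Moreover, for $s$ as in line 3, $\Phi$ has an affine minorant $h$ of slope $s$ with*
$$h(p)\ge F(y)+\delta\|s\|.$$

*Proof.* Optimality gives $-u\in\partial\psi(y)$, so $G\in\partial F(y)$. Let $\zeta=y-u$. Then $\Psi(\zeta)=\psi(y)+\frac12\|u\|^2$ and $\nabla\Psi(\zeta)=-u$, so
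$$\Lambda:=\Psi(\zeta)-\langle u,\cdot-\zeta\rangle\le\Psi.$$
From $f_S=M_1\chi_S$ we get $u\in\partial\chi_S(\zeta)$ and $\chi_S(\zeta)=f_S(y)-\frac12\|u\|^2$. Thus $\zeta$ minimizes $\chi_S+\Lambda$, with value $m:=f_S(y)+\psi(y)$. As $\chi_S=\ell_k$ on $S$,
$$\ell_k+\Lambda\ge m\quad\text{on }S.\tag{5}$$
Evaluating (5) at $z_i$ and using (4) gives $m\le F(y_i)$ for all $i\le k$.

Take an optimal representation $\zeta=\sum_j\lambda_j\xi_j$ in (3). The weighted mean of the numbers $(\ell_k+\Lambda)(\xi_j)$ is $m$, so by (5) each of them equals $m$.

The affine function $h_0=\ell_y+\Lambda$ is a minorant of $\Phi$ with slope $G$. Writing $g=\nabla f(y)$, we compute
$$h_0(\zeta)=f(y)-\tfrac12\|g\|^2+\langle g,g-u\rangle+\psi(y)+\tfrac12\|u\|^2=F(y)+\tfrac12\|G\|^2.\tag{6}$$
Since $\ell_y\le\phi=\ell_k$ on $Z_k$,
$$h_0(\xi_j)\le m\quad\text{whenever }\xi_j\in Z_k.\tag{7}$$

In case (a), (7) applies to every $j$. Hence $h_0(\zeta)\le m$, which proves the claim.

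In case (b), $h_0(\zeta)>m$ by (6). Some $\xi_j$ satisfies $h_0(\xi_j)\ge h_0(\zeta)$, and by (7) it lies in $B(p,\delta)$. Hence $h_0(p)\ge h_0(\zeta)-\delta\|G\|$, and we take $h=h_0$.

In case (c), $F(y)\le m\le\min_iF(y_i)$. The function $h=(\ell_k+\Lambda)(\hat\xi)+\langle s,\cdot-\hat\xi\rangle$ lies below $\ell_k+\Lambda\le\Phi$. By (5), $h(p)\ge m+\delta\|s\|$. ∎

### 2.5 A potential function

For $\xi\in\operatorname{dom}\Phi$ and $k\ge1$, let
$$\mathcal E_k(\xi)=A_k\big(F(y_k)-\Phi(\xi)\big)+\frac L2\|v_k-\xi\|^2+\frac L2r_k^2.$$

**Lemma 4.** *The sequence $\mathcal E_k(\xi)$ is nonincreasing. After $N\ge1$ full steps, $A_k\ge(N+1)^2/12$.*

*Proof.* We omit the index $k$ on $A,a,p,\delta,r,v$. Let $h$ be the minorant of slope $s$ from Lemma 3(b) or (c). We have $h(z_k)\le F(y_k)$ by (4), and $h(v)\le\Phi(\xi)+\langle s,v-\xi\rangle$. Therefore
$$(A+a)\big(h(p)-\Phi(\xi)\big)\le A\big(F(y_k)-\Phi(\xi)\big)+a\langle s,v-\xi\rangle.\tag{8}$$
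We also use $(A+a)\delta=ar$ and
$$\tfrac12\|v-bs-\xi\|^2-\tfrac12\|v-\xi\|^2=-b\langle s,v-\xi\rangle+\tfrac12b^2\|s\|^2.$$
Let $D$ be the change in the first two terms of $\mathcal E_k(\xi)$.

In case (b), the step is full, so $b=a$. By (8) and $A+a=3a^2$,
$$D\le-\tfrac32a^2\|s\|^2+ar\|s\|+\tfrac12a^2\|s\|^2\le\tfrac14r^2.$$
The last term of the potential decreases by exactly $r^2/4$.

In case (c), consider the inequality
$$(A+t)\big(F(y_{k+1})-\Phi(\xi)\big)\le A\big(F(y_k)-\Phi(\xi)\big)+t\langle s,v-\xi\rangle-tr\|s\|.$$
It holds at $t=a$ by (8), and at $t=0$ because $F(y_{k+1})\le F(y_k)$. Both sides are affine in $t$, so it holds at $t=b\in[0,a]$. This gives
$$D\le-br\|s\|+\tfrac12b^2\|s\|^2.$$
For a full step, $b\|s\|\le r$, so $D\le0$, and the last term does not increase. For a short step, $b\|s\|=r$, so $D\le-r^2/2$, and the last term increases by exactly $r^2/2$.

For the second claim, note that $a\ge1/3$, so the first full step leaves $A\ge4/12$. Every later full step increases $\sqrt A$ by $a/(\sqrt{A+a}+\sqrt A)\ge1/\sqrt{12}$. Short steps do not decrease it. ∎

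### 2.6 Overall convergence rate

The following is our main result.

**Theorem 5.** *For every $f$ and $\psi$ as in (1), every $y_0\in\mathbb R^n$, and every choice of minimizers in (2), Algorithm 1 satisfies*
$$F(y_k)-F^*\le\frac{67\,L\|y_0-x^*\|^2}{k^2}\qquad(k\ge1).$$

*Proof.* Let $g^*=\nabla f(x^*)$ and $z^*=x^*-g^*$. The opening model is $\phi_0+\frac12\|\cdot-z_0\|^2$. Thus $y_1$ is the proximal point of $\psi$ at $z_0$, and $u:=\nabla f_0(y_1)=y_1-z_0$. Likewise, $x^*$ is the proximal point of $\psi$ at $z^*$. Firm nonexpansiveness, for $\phi$ and for $\psi$, gives
$$\|z_i-z^*\|^2+\|g_i-g^*\|^2\le\|y_i-x^*\|^2,\qquad \|y_1-x^*\|^2+\|u-g^*\|^2\le\|z_0-z^*\|^2.\tag{9}$$
Since $r_1^2\le\|g_1-g^*\|^2+\|u-g^*\|^2$, we obtain $\|z_1-z^*\|^2+r_1^2\le R^2$ and $\|y_1-x^*\|\le R$. By (4), $\Phi(z^*)\le F^*$, so Lemma 4 yields
$$A_k\big(F(y_k)-F^*\big)+\tfrac12r_k^2\le\tfrac12R^2.\tag{10}$$

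Let $N$ be the number of full steps among the $k-1$ steps that follow the opening step. If $N\ge1$, then (10) and Lemma 4 give
$$F(y_k)-F^*\le\frac{6R^2}{(N+1)^2}.\tag{11}$$

A second bound covers runs with few full steps. Since $g_1-u\in\partial F(y_1)$, we have $F(y_1)-F^*\le\sqrt2\,r_1R$. If $N=0$, Lemma 3(c) gives $F(y_k)\le F(y_1)$. If $N\ge1$, Lemma 4 with $\xi=z_1$, together with (4), gives
$$F(y_k)\le F(y_1)+\frac{r_1^2}{2A_k}\le F(y_1)+\tfrac32r_1^2.$$
In both cases $F(y_k)-F^*\le3r_1R\le3R^2$. By (10), $r_k=r_12^{(k-1-2N)/2}\le R$. Hence
$$F(y_k)-F^*\le3R^2\,2^{\,N+1-(k+1)/2}.\tag{12}$$

If $k\le3$, the bound $3R^2$ suffices. If $k\ge4$ and $N+1\ge0.3k$, then $N\ge1$ and (11) gives the result. If $N+1<0.3k$, the right side of (12) is at most $(3/\sqrt2)R^22^{-k/5}\le60R^2/k^2$, because $k^22^{-k/5}\le(10/(e\ln2))^2<28.2$. ∎

We now describe the restarted rule. A *phase* runs Algorithm 1 afresh on the existing bundle, so its opening step uses the greatest interpolant of all the data. Keep two counters, initially $N=1$ and $j=0$, and let $r_1$ denote the initial radius of the first phase. Each phase proceeds as follows.

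1. Make the opening step, and let $r$ be the resulting radius.
2. If $r^2>N^22^{-j}r_1^2$, replace $N$ by $2N$ and set $j=0$.
3. Continue until $N$ full steps have been made, then increase $j$ by one.

This rule also depends only on $L$ and the ordered bundle.

**Theorem 6.** *Suppose that $F(y)-F^*\ge\frac\mu2\operatorname{dist}(y,\arg\min F)^2$ for all $y$, where $0<\mu\le L$, and let $\kappa=L/\mu$. The restarted rule produces an iterate with $F(y_k)-F^*\le\epsilon$ within*
$$\mathcal O\big(\sqrt\kappa\,\log(2+\kappa LR^2/\epsilon)\big)$$
*iterations. The implied constant is absolute.*

The proof is in Appendix A.1.

### 2.7 The extreme interpolants do not suffice

With $\psi=0$, the greatest interpolant gives gradient descent. Indeed, if $y_{k+1}=z_k$, then $\phi_k\ge\ell_{y_{k+1}}(z_k)=\phi_{k+1}+\|g_{k+1}\|^2/L$. So the newest $z_i$ is the unique minimizer of the model until a solution is reached. The worst-case error of gradient descent is of order $LR^2/k$ [8].

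The least interpolant fails because of the gradient property proved in [1, Corollary 9].

**Theorem 7.** *Let $\psi$ be the indicator of the unit ball of $\mathbb R^n$, and let $\|y_0\|=1$. Consider any deterministic implementation of (2) in which*
$$\operatorname{range}(\nabla f_k)\subseteq\operatorname{conv}\{g_0,\dots,g_k\}\quad\text{for all }k.$$
*There are $L$-smooth convex functions $f_+$ and $f_-$ that produce the same iterates and oracle answers up to index $n$, and such that every point has error at least $L/2000$ for one of them.*

The rule here may know $\psi$, and no processing of its first $n+1$ answers can help. The proof is in Appendix A.2.

## 3 Acceleration of the null steps

Theorem 6 already applies to null steps. When the proximal term is known, we obtain sharp constants with rules that carry no auxiliary sequence and ignore the order of the bundle.

### 3.1 Assumptions

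Let $\psi=\frac\rho2\|\cdot-x\|^2$ and $q=\rho/(L+\rho)$, so that $\Psi=\frac{Lq}2\|\cdot-x\|^2$. For every closed proper convex $\chi$, the functions $M_L\chi+\psi$ and $\chi+\Psi$ have the same minimum. Their respective minimizers $y$ and $z$ are related by
$$y=(1-q)z+qx.\tag{13}$$

The initial bundle is any nonempty bundle of $f$, and the subscript $j$ now counts the null steps made since. Define
$$U_j=\min(\bar f_j+\psi),\qquad m_j=\min(\underline f_j+\psi),\qquad\Delta_j=U_j-m_j.$$
We call $\Delta_j$ the *certified gap*. It is the difference between the largest and smallest optimal values compatible with the bundle. Let $w_j$ be the minimizer of $\bar\phi_j+\Psi$.

### 3.2 Algorithm description

The *proximal average* of closed proper convex functions $h_1,h_2$, with weight $\alpha\in(0,1)$ and parameter $t>0$, is
$$h(y)=\min_{\alpha y'+(1-\alpha)y''=y}\Big\{\alpha h_1(y')+(1-\alpha)h_2(y'')+\frac t2\alpha(1-\alpha)\|y'-y''\|^2\Big\}.$$
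It is closed, proper and convex, and $M_th=\alpha M_th_1+(1-\alpha)M_th_2$ [25].

> **Rule A.** Put $\gamma=\sqrt{q(2-q)}$. Let $f_j$ be the proximal average of $\underline f_j$ and $\bar f_j$ with weight $\alpha=\gamma/(1+\gamma)$ and parameter $\rho$.
>
> **Rule B.** Put $\gamma=\sqrt q-q/4$. Let $c_j$ minimize $\ell_j+\Psi+\frac{Lq}2\|\cdot-w_j\|^2$, and let $f_j=f_S$ with
> $$S=Z_j\cup\Big\{w_j+\frac{2\gamma}{1+\gamma}(c_j-w_j)\Big\}.$$

The model of Rule A does not depend on the center $x$. By the next lemma, either rule can be implemented with two quadratic programs per step.

### 3.3 Analysis of the rules

#### 3.3.1 One null step

For Rule A, let $v_j$ minimize $\ell_j+\Psi$, and put $\lambda_j=m_j$. For Rule B, put
$$v_j=2c_j-w_j,\qquad\lambda_j=(\ell_j+\Psi)(c_j)-\tfrac{Lq}2\|c_j-w_j\|^2,$$
and note that $Lq(w_j-c_j)\in\partial(\ell_j+\Psi)(c_j)$. In both cases, strong convexity gives
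$$\ell_j+\Psi\ge\lambda_j+\tfrac{Lq}2\|\cdot-v_j\|^2,\qquad\bar\phi_j+\Psi\ge U_j+\tfrac{Lq}2\|\cdot-w_j\|^2.\tag{14}$$
We omit the subscript $j$ where possible, and mark quantities after the next oracle call with $+$.

**Lemma 8.** *Under either rule, $f_j$ is an interpolant and $y_{j+1}=(1-q)p+qx$, where $p=(w+\gamma v)/(1+\gamma)$.*

*Proof.* For Rule A, let $\chi$ be the proximal average of $\ell$ and $\bar\phi$ with weight $\alpha$ and parameter $q$. Convexity of $\ell$ gives $\chi\ge\ell$, and the choice $y'=y''$ gives $\chi\le\bar\phi$. Since $M_\rho M_1=M_q$, the functions $M_1\chi$ and $f_j$ have the same envelope $M_\rho$, so they coincide. Lemma 1 shows that $f_j$ is an interpolant. Differentiating $M_\rho f_j=\alpha M_\rho\underline f+(1-\alpha)M_\rho\bar f$ at $x$ and using (13) gives the formula for $y_{j+1}$.

For Rule B, we have $S=Z_j\cup\{p\}$, and we must show that $p$ minimizes $\chi_S+\Psi$. For each $z_i\in Z_j$, consider the concave function
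$$W_i(\xi)=\phi_i-\ell(\xi)+\langle\nabla\Psi(\xi),z_i-\xi\rangle=\Phi(z_i)-\tfrac q2\|z_i-\xi\|^2-(\ell+\Psi)(\xi).$$
By (14), $W_i(w)\ge U-(\ell+\Psi)(w)\ge0$. Averaging the two inequalities (14) at $z_i$ gives
$$\Phi(z_i)\ge\tfrac12(U+\lambda)+\tfrac q2\|z_i-c\|^2+\tfrac q2\|c-w\|^2,$$
so $W_i(c)\ge(U-\lambda)/2\ge0$. As $p\in[w,c]$, concavity gives $W_i(p)\ge0$ for all $i$.

The affine function $\ell(p)-\langle\nabla\Psi(p),\cdot-p\rangle$ is therefore below $\ell$ on $S$. Hence it is below $\chi_S$ everywhere, with equality at $p$. So $-\nabla\Psi(p)\in\partial\chi_S(p)$, as required. ∎

The inequalities $W_i\ge0$ come from the second family of interpolation constraints in [1]. That family is redundant when one minimizes the least interpolant. Here it determines which other points may be queried.

**Lemma 9.** *Let $L=1$, place the origin at $p$, and write $-G$ for the new point of $Z_{j+1}$. For $\sigma\in[0,1]$, put $v'=(1-\sigma)v-\sigma G/q$. There is a number $\lambda'$ such that $\ell^++\Psi\ge\lambda'+\frac q2\|\cdot-v'\|^2$ and*
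$$\begin{aligned}\Phi(-G)-\lambda'\le{}&(1-\sigma)(U-\lambda)+\Big(\frac{\sigma^2}{2q}-1+\frac q2\Big)\|G\|^2\\&+(1-\sigma)(\gamma-\sigma)\langle G,v\rangle-\frac q2(1-\sigma)(\sigma+\gamma^2)\|v\|^2.\end{aligned}\tag{15}$$

*Proof.* We have $w=-\gamma v$, and the query is $y=qx$. Hence $G=\nabla f(y)+\nabla\Psi(0)$. The function $Q=\ell_y+\Psi$ therefore has the form
$$Q(\xi)=Q(0)+\langle G,\xi\rangle+\tfrac q2\|\xi\|^2.$$
It equals $\Phi$ at $-G$, and $Q(w)\le\Phi(w)\le U$. These two facts read
$$\Phi(-G)=Q(0)-\big(1-\tfrac q2\big)\|G\|^2,\qquad Q(0)\le U+\gamma\langle G,v\rangle-\tfrac q2\gamma^2\|v\|^2.$$
The function $\ell^++\Psi$ dominates $(1-\sigma)(\lambda+\frac q2\|\cdot-v\|^2)+\sigma Q$. This quadratic has minimizer $v'$ and minimum
$$\lambda'=(1-\sigma)\lambda+\sigma Q(0)+\sigma(1-\sigma)\big(\langle G,v\rangle+\tfrac q2\|v\|^2\big)-\frac{\sigma^2}{2q}\|G\|^2.$$
Subtracting $\lambda'$ from $\Phi(-G)$ and using the bound on $Q(0)$ gives (15). ∎

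#### 3.3.2 The best one-step contraction

**Theorem 10.** *Rule A satisfies*
$$\Delta_{j+1}\le\big(1-\sqrt{q(2-q)}\big)\Delta_j.$$
*Conversely, for $n\ge3$ there is a bundle with $\Delta>0$ such that, for every query in $\mathbb R^n$, the answer of some interpolant leaves $\Delta^+\ge(1-\sqrt{q(2-q)})\Delta$.*

*Proof.* Take $\sigma=\gamma$ in Lemma 9. The coefficients of $\|G\|^2$ and $\langle G,v\rangle$ in (15) vanish. Since $U^+\le\Phi(-G)$ and $m^+\ge\lambda'$, the first claim follows.

For the converse, let $x=0$ and take the two triples $(\pm2e_1,\frac32,\pm e_1)$. Then $\ell(z)=|\langle e_1,z\rangle|$, and $\bar\phi=1$ on its domain $[-e_1,e_1]$. Thus $\Delta=1$.

Given a query $y$, choose a unit vector $e$ orthogonal to $e_1$ and $y$. With $\eta=\sqrt{q/\gamma}$, let
$$\chi(z)=\max\{|\langle e_1,z\rangle|,\ 1+\eta\langle e,z\rangle\}.$$
By Lemma 1, $M_1\chi$ is an interpolant. Its gradient $g$ at $y$ is a subgradient of $\chi$, so $\langle e,y-g\rangle\ge-\eta$. The domain of $\bar\phi^+$ is therefore contained in $\{\langle e,\cdot\rangle\ge-\eta\}$. Using $\ell^+\le\chi\le\bar\phi^+$, we get
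$$U^+\ge\min_{t\ge-\eta}\Big(1+\eta t+\frac q2t^2\Big)=1-\frac\gamma2,\qquad m^+\le(\chi+\Psi)(-e/\eta)=\frac\gamma2.$$
Hence $\Delta^+\ge1-\gamma$. ∎

#### 3.3.3 The optimal leading constant

Over many steps one can do better, with a potential that rewards the distance between $v$ and $w$. This requires control on how far $w$ moves when the greatest interpolant is updated.

**Lemma 11.** *If $z$ is the new point of $Z_{j+1}$, then $\langle w^+-z,w^+-w\rangle\le0$.*

*Proof.* Write $w^+=\theta z+(1-\theta)w'$ with $\theta\in[0,1]$ and $\bar\phi^+(w^+)=\theta\phi(z)+(1-\theta)\bar\phi(w')$. The claim is clear if $\theta=1$ or $w^+=w$.

Otherwise, $w'$ minimizes $(1-\theta)\bar\phi+\Psi(\theta z+(1-\theta)\,\cdot)$, so $-\nabla\Psi(w^+)\in\partial\bar\phi(w')$. Also $-\nabla\Psi(w)\in\partial\bar\phi(w)$. Monotonicity of $\partial\bar\phi$ gives $\langle w^+-w,w'-w\rangle\le0$. Hence
$$0<\|w^+-w\|^2\le\theta\langle w^+-w,z-w\rangle\le\langle w^+-w,z-w\rangle,$$
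which is the claim. ∎

**Theorem 12.** *Rule B satisfies*
$$\Delta_j\le2\big((1-\sqrt q)^2+q\big)^j\Delta_0.$$

*Proof.* Define
$$\omega=U-\min\big(\ell+\Psi+\tfrac q2\|\cdot-w\|^2\big)=U-\lambda-\tfrac q4\|v-w\|^2.$$
By (14), $U\ge(\ell+\Psi)(w)\ge\lambda+\frac q2\|v-w\|^2$. Therefore
$$\tfrac q4\|v-w\|^2\le\omega\le\Delta\le U-\lambda\le2\omega.\tag{16}$$
It suffices to prove $\omega^+\le(1-2\sqrt q+2q)\,\omega$.

Use the notation of Lemma 9 with
$$\sigma=2\gamma-q=2\sqrt q-\tfrac32q\in(0,1),\qquad\nu=\frac{q(1-\sigma)}{2\gamma}.$$
The minorant in that lemma gives $\omega^+\le U^+-\lambda'-\frac q4\|w^+-v'\|^2$. Strong convexity gives $U^+\le\Phi(-G)-\frac q2\|w^++G\|^2$. Lemma 11 gives $\langle w^++G,w^++\gamma v\rangle\le0$. Together,
$$\omega^+\le\Phi(-G)-\lambda'-\tfrac q2\|w^++G\|^2-\tfrac q4\|w^+-v'\|^2-\nu\langle w^++G,w^++\gamma v\rangle.$$

Insert (15) and $U-\lambda=\omega+\frac q4(1+\gamma)^2\|v\|^2$, and expand. The coefficient of $\langle w^+,v\rangle$ is $\frac q2(1-\sigma)-\nu\gamma=0$. The coefficient of $\langle G,v\rangle$ is $(1-\sigma)(\gamma-\frac\sigma2)-\nu\gamma=0$. What remains is
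$$\begin{aligned}\omega^+\le{}&(1-\sigma)\omega+\frac q4(1-\sigma)(q-\gamma^2)\|v\|^2\\&-\Big[\Big(1-\frac{\sigma^2}{4q}\Big)\|G\|^2+\Big(q+\frac\sigma2+\nu\Big)\langle G,w^+\rangle+\Big(\frac{3q}4+\nu\Big)\|w^+\|^2\Big].\end{aligned}\tag{17}$$
The bracket is nonnegative by Appendix A.3. Moreover $0\le q-\gamma^2\le q/2$, and $\frac q4\|v\|^2\le\omega$ by (16). Thus $\omega^+\le(1-\sigma+q/2)\omega=(1-2\sqrt q+2q)\omega$. ∎

#### 3.3.4 Number of consecutive null steps

Here $x^*$ is the minimizer of $f+\psi$, that is, the exact proximal point of $x$.

**Corollary 13.** *Suppose that $x$ is one of the initial query points. Let $\tau$ be the contraction factor in Theorem 10 or 12, according to the rule used. Then*
$$\|y_{j+1}-x^*\|^2\le8q^{-2}\tau^j\|x-x^*\|^2.$$
*For any $C>0$, the null step test $C\|y_{j+1}-y_j\|\le\|x-y_{j+1}\|$ of [1] holds whenever*
$$j\ge1+\frac{2\log(3(2C+1)/q)}{\log(1/\tau)}.$$

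*Proof.* Let $\bar y$ minimize $\bar f_j+\psi$. For any interpolant $\hat f$, strong convexity puts the minimizer of $\hat f+\psi$ within $\sqrt{2\Delta_j/\rho}$ of $\bar y$. Applying this to $f_j$ and to $f$ gives $\|y_{j+1}-x^*\|^2\le8\Delta_j/\rho$.

The answer at $x$ gives $\Delta_0\le\|\nabla f(x)\|^2/(2\rho)$, and $\|\nabla f(x)\|=\|\nabla F(x)\|\le(\rho/q)\|x-x^*\|$. With $\Delta_j\le2\tau^j\Delta_0$, this proves the first claim.

For the stated $j$, both $y_j$ and $y_{j+1}$ lie within $\|x-x^*\|/(2C+1)$ of $x^*$. The test follows from the triangle inequality. ∎

The functions $f+\psi$ are exactly the $\rho$-strongly convex, $(L+\rho)$-smooth functions. On this class, no deterministic first-order method reduces the squared distance at a dimension-free linear rate below $(1-\sqrt q)^2$ [7]. In the limit of high accuracy, restricting a method to the form (2) thus costs at most a factor $1+\mathcal O(\sqrt q)$ in oracle calls.

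**Remark 14.** The proof of [1, Theorem 16] uses only that the model is $L$-smooth and matches $\nabla f$ at the previous iterate. Rule A can therefore be substituted into their accelerated method without affecting their bound $\mathcal O(1+R\sqrt{\rho/\epsilon})$ on serious steps, where $R$ now refers to the problem $\min f$. With one extra oracle call at each center, Corollary 13 gives
$$\mathcal O\big(R\sqrt{L/\epsilon}\,\log(2L/\rho)\big)$$
calls in total, for all $\epsilon/R^2\le\rho\le L$. The bound in [1] is of order $R\sqrt{L/\epsilon}\,(L/\rho)^{5/2}\log(1/\epsilon)$.

## 4 Remarks and conclusion

**Bundle management.** Lemma 3 holds for any bundle, and Lemma 4 needs only that the bundle contain the current iterate. Theorem 5 therefore survives the deletion of old points, in which case the model interpolates those retained. It also survives the insertion of extra points after the opening step. Our bounds count oracle calls and assume that the subproblems are solved exactly.

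**Conclusion.** Repeatedly minimizing a smooth convex interpolant is an optimal method when the interpolant is suitably chosen, and one rule serves for every convex term $\psi$. We have not optimized the constant in Theorem 5. We do not know whether that theorem holds for a rule that ignores both $\psi$ and the order of the bundle, or whether the term $+q$ in Theorem 12 can be removed.

## Appendix A Additional proofs

### A.1 Proof of Theorem 6

Consider one phase. Let $E$ be the smallest error $F(y_i)-F^*$ in the bundle before it starts. Let $y$ be its opening iterate, $r$ its initial radius, and $d=\operatorname{dist}(y,\arg\min F)$. By Lemma 3, $\partial F(y)$ contains a vector of norm $\sqrt2\,r$, so $\frac\mu2d^2\le F(y)-F^*\le\sqrt2\,rd$. Together with Lemma 3(a), this gives
$$d^2\le8\kappa^2r^2,\qquad F(y)-F^*\le4\kappa r^2,\qquad F(y)-F^*+r^2\le E.\tag{18}$$
If $r=0$, then $y$ is optimal, so we may assume $r>0$.

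Apply Lemma 4 at $z_{x^*}$, where $x^*$ is the solution nearest to $y$. By the first inequality in (9), the initial potential is at most $(d^2+r^2)/2$. This has two consequences.

- The squared radius never exceeds $9\kappa^2r^2$. The phase therefore lasts at most $1+2N+\log_2(9\kappa^2)$ iterations.
- By (18), $(d^2+r^2)/2\le\kappa(F(y)-F^*)+r^2/2\le\kappa E$. The phase therefore ends with error at most $12\kappa E/N^2$, which is at most $E/2$ when $N^2\ge24\kappa$.

Suppose that $N^2\ge24\kappa$. Then $y_1$ was in the bundle before this value of $N$ came into use. After $j$ phases with this value, (18) shows that the next initial radius satisfies
$$r^2\le2^{-j}(F(y_1)-F^*)\le4\kappa2^{-j}r_1^2\le N^22^{-j}r_1^2.$$
So $N$ is not doubled again, and $N^2<96\kappa$ throughout.

Whenever a phase with counter $j$ does not double $N$, its opening iterate has error at most $4\kappa r^2\le384\kappa^22^{-j}R^2$, because $r_1\le R$. Each value of $N$ is therefore used in at most $J=\lceil\log_2(2+384\kappa^2R^2/\epsilon)\rceil$ complete phases before the error falls to $\epsilon$. The total number of iterations is at most
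$$1+J\sum_{N=2^i<10\sqrt\kappa}\big(1+2N+\log_2(9\kappa^2)\big)=\mathcal O(J\sqrt\kappa).\qquad∎$$

### A.2 Proof of Theorem 7

We build $f=\frac14\|\cdot\|^2+\sum_{k=0}^{n-1}\beta_k$ while the method runs. Each $\beta_k$ is smooth, with $|\beta_k|\le10^{-4}/n$ and $\|\nabla^2\beta_k\|\le1/(4n)$.

If $y_k$ repeats an earlier query, put $\beta_k=0$. Otherwise, choose $\beta_k$ supported away from all earlier queries, so that the gradient at $y_k$ lies outside the span of the earlier gradients. That span is a proper subspace, so an arbitrarily small multiple of a linear function times a cutoff suffices. Earlier answers are unchanged.

The distinct gradients among $g_0,\dots,g_k$ are linearly independent, so their convex hull misses $0$. Hence $f_k$ has no stationary point, and $\|y_{k+1}\|=1$. Thus $y_0,\dots,y_n$ all lie on the unit sphere.

Let $b(y)=\langle e_1,y\rangle(1-\|y\|^2)_+^2$. This function is $C^1$ and vanishes, with its gradient, on and outside the sphere. Inside the ball, with $t=\|y\|$, differentiation gives
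$$\|\nabla^2b(y)\|\le12t(1-t^2)+8t^3\le8.$$
Since $\frac14I\preceq\nabla^2f\preceq\frac34I$, the functions $f_\pm=f\pm b/32$ are convex and $1$-smooth. They give the same answers as $f$ at $y_0,\dots,y_n$.

At every point, $\max(f_+,f_-)\ge f\ge-10^{-4}$. On the other hand,
$$f_\pm(\mp e_1/16)\le\frac1{1024}-\frac1{512}\Big(\frac{255}{256}\Big)^2+10^{-4}<-8\cdot10^{-4}.$$
Every point thus has error greater than $1/2000$ for $f_+$ or $f_-$. ∎

### A.3 The quadratic form in (17)

Put $s=\sqrt q\in(0,1)$ and
$$t=\frac{3s}4+\frac\nu s=\frac{1-s/2+9s^2/8}{2-s/2}\in\Big[\frac13,2\Big].$$
The three coefficients in the bracket of (17) are $\frac s4(6-\frac94s)$, $s(1-\frac s2+t)$ and $st$. The first and last are positive, so the form is nonnegative provided that
$$\big(1-\tfrac s2+t\big)^2-\big(6-\tfrac94s\big)t\le0.$$
Regard the left side as a function of independent variables $(s,t)\in[0,1]\times[\frac13,2]$. It is convex in each variable separately, so its maximum is at a corner. The four corner values are $-\frac29$, $-3$, $-\frac59$ and $-\frac54$. ∎

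## References

[1] D. Fersztand, A. Sun. On the acceleration of proximal bundle methods. arXiv preprint, April 2025.

[2] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM* 8 (1960).

[3] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).

[4] M. I. Florea, Yu. Nesterov. An optimal lower bound for smooth convex functions. arXiv:2404.18889.

[5] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274 (2018).

[6] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39 (2017).

[7] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68 (2022).

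[8] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145 (2014).

[9] Y. Drori, M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Math. Program.* 160 (2016).

[10] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149 (2015).

[11] J. Liang, R. D. C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. *Math. Oper. Res.* 49 (2024).

[12] F.-Y. Liao, Y. Zheng. Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806.

[13] F.-Y. Liao, T. Madden, Y. Zheng. An accelerated proximal bundle method for convex optimization. arXiv preprint, 2025.

[14] Z. Zheng, J. Yin, S. Yang, X. Wu. An accelerated proximal bundle method with momentum. arXiv:2604.00569.

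[15] Z. Lin, Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.

[16] B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731.

[17] Optimal acceleration from arbitrary first-order histories. arXiv:2612.28443.

[18] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[19] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).

[20] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.

[21] S. Bubeck, Y. T. Lee, M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187.

[22] D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28 (2018).

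[23] C. Park, J. Park, E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.* 88 (2023).

[24] B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.* 2 (2018).

[25] H. H. Bauschke, R. Goebel, Y. Lucet, X. Wang. The proximal average: basic theory. *SIAM J. Optim.* 19 (2008).

[26] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
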